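# Random Fourier Features and Missing Chunks: Sharp Limits for Heteroscedastic Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heteroscedastic Gaussian processes (HGPs) model robot trajectories, and random Fourier features (RFFs) are a common way to reduce their cost. Caldarelli et al. bounded the resulting errors in the posterior mean and variance, and recommended RFFs for demonstrations with missing chunks. We show that one missing chunk determines how far their bounds can be improved. We consider the RBF kernel with fixed hyperparameters, as the total precision $N$ of the observations grows. The trajectory is densely sampled except for a chunk of order $\sqrt{\log N}$ lengthscales, and its duration is much longer than the chunk but subpolynomial in $N$. With $m=N^\theta$ features, we determine, up to boundary points, where in the chunk the posterior variance collapses to zero and where it returns to its prior value. For every $\theta<1$, once the chunk exceeds an explicit length, RFFs report vanishing uncertainty on a region where the exact HGP has learned nothing. For $m\ge N^{1+\varepsilon}$, we construct test points and bounded data with mean error at least $N^{1-\varepsilon}/\sqrt m$ and variance error at least $N^{1/2-\varepsilon}/\sqrt m$. The first bound shows that the known exponent for the mean is optimal. The second matches an improved upper bound, valid for all bounded random features.

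**Keywords:** Gaussian process regression, random features, variance starvation, lower bounds.

## 1 Introduction

In learning from demonstration, a Gaussian process (GP) turns recorded trajectories into a reference signal and an estimate of its uncertainty. With time-varying noise, the predictive variance has two parts. One describes how much the demonstrations disagree. The other describes what the data leave undetermined, and matters most where a recording is missing.

Exact inference is cubic in the number $n$ of samples. Caldarelli et al. [1] therefore replace the kernel with $m$ random features (RFs) [2]. Assume that all noise variances are at least $\gamma n$ and that the data are bounded. Up to logarithms, their Theorems 4.4 and 4.5 give

$$\text{mean error}\lesssim\frac1{\gamma\sqrt m},\qquad \text{variance error}\lesssim\frac1{\gamma\sqrt m},\qquad\text{provided that } m\gtrsim\frac1\gamma. \tag{1}$$

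For noise of constant size, $1/\gamma$ is of order $n$, so these guarantees require as many features as samples. One may hope for much better bounds in the setting of their experiments, where time is scalar, the kernel is the RBF, and sampling is dense. The same authors argue that *variance starvation* [3], the underestimation of uncertainty away from the data, is harmless when interpolating such trajectories. They also find RFFs more reliable than fixed Nyström centers when chunks of the demonstrations are removed.

**Contributions** We study RFFs for the RBF kernel on a long, densely sampled trajectory with one missing chunk (Assumptions 4.1 and 4.2). Our main result is an exact asymptotic description of the starved region, for every polynomial number of features and every chunk length on the scale $\sqrt{\log N}$. Together with two further theorems, it settles the three worst-case exponents of $\gamma$ in (1):

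- The condition $m\gtrsim\gamma^{-1}$ cannot be relaxed to $m\gtrsim\gamma^{-\theta}$ with $\theta<1$, even to obtain a variance error below half of the prior variance.
- The exponent $1$ in the mean bound is optimal.
- The exponent in the variance bound can be lowered to $1/2$, and no further.

## 2 Related Work

**Guarantees for random features** Upper bounds on the effect of Fourier features on kernel and GP predictions appear in [1, 4, 5, 6]. The closest lower bound we know is due to Avron et al. [7]. They show that, for the Gaussian kernel with ridge $\lambda$, order $n/\lambda$ RFFs can be necessary to approximate the regularized Gram matrix spectrally. They also identify the cause, namely that high frequencies are sampled too rarely. The same cause operates here. However, a failure of spectral approximation does not by itself produce an additive error in a posterior moment. We prove that such errors occur, locate them, and obtain sharp rates after spectral approximation has set in.

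**Variance starvation** The phenomenon was described by Wang et al. [3], and remedies include [5, 8, 9, 10]. We are not aware of an earlier determination of the starved region. For exact GPs, Cai et al. [11] bound the posterior variance in terms of the distance to the data. Karvonen and Oates [12] show that the Gaussian kernel can itself be overconfident away from the data. Our result separates this effect of the kernel from the additional effect of the features.

**Analytic methods** The link between interpolation across a gap and entire functions of exponential type is classical [13]. We combine it with potential theory in an external field [14], which Batenkov et al. [15] applied to the stable extrapolation of entire functions. Our test functions are built by correcting a local Gaussian with Hörmander's estimate, as in the study of weighted Bergman kernels [16].

## 3 Background: HGPs and Random Features

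**Posterior moments** The degrees of freedom in [1] are modeled independently, so we consider one of them. Let $\mathbf y\in\mathbb R^n$ be the observations at times $t_1,\dots,t_n$, with noise covariance $\Sigma=\operatorname{diag}(\sigma_i^2)$. Let $K$ be the Gram matrix of the kernel $k$, and let $\mathbf k_*=(k(t_i,t^*))_i$. The posterior mean and latent posterior variance are

$$\mu(t^*)=\mathbf k_*^T(K+\Sigma)^{-1}\mathbf y,\qquad v(t^*)=k(t^*,t^*)-\mathbf k_*^T(K+\Sigma)^{-1}\mathbf k_* . \tag{2}$$

The variance in [1] also includes the noise variance at $t^*$. That term cancels in the approximation error.

**Random features** Write $P[\cdot]$ for integration against a probability measure $P$, and suppose that $k(t,t')=P[\psi_t\psi_{t'}]$. Let $P_m$ be the empirical measure of $m$ independent draws from $P$. Replacing $k$ by $\tilde k(t,t')=P_m[\psi_t\psi_{t'}]$ in (2) defines $\tilde\mu$ and $\tilde v$.

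Except in Theorem 4.5, we use RFFs for the RBF kernel, with unit prior variance and time measured in lengthscales:

$$k(t,t')=e^{-(t-t')^2/2},\qquad \psi_t=\sqrt2\cos(\omega t+\varphi),\qquad (\omega,\varphi)\sim P=\mathcal N(0,1)\otimes\mathrm{Unif}[0,2\pi).$$

## 4 Limits on the Approximation Errors

We work in the oracle setup of [1], where the hyperparameters and noise variances are given. The proofs are in Appendix B.

### 4.1 Assumptions

Define the total precision and the associated scale by

$$N=\sum_{i=1}^n\sigma_i^{-2}\le\frac1\gamma,\qquad \Omega=\sqrt{2\log N}.$$

We consider a sequence of deterministic designs with $N\to\infty$.

**Assumption 4.1** (Missing chunk). For a fixed $h>0$, the training points lie in $\mathcal O=\{t:h\Omega\le|t|\le T\}$, where $T/\Omega\to\infty$ and $T=N^{o(1)}$.

**Assumption 4.2** (Dense sampling). Uniformly over intervals $I\subset\mathcal O$ of length $\Omega^{-5}$, we have $\sum_{t_i\in I}\sigma_i^{-2}\ge N^{1-o(1)}$.

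For example, take any noise variances between two positive constants, set $T=\log n$, and place $n/2$ equispaced points on each side of the chunk. Both assumptions hold, and $N\asymp n\asymp1/\gamma$ for $\gamma=\min_i\sigma_i^2/n$. We call this the *regular design*. Its chunk is a vanishing fraction of its duration.

### 4.2 The Starved Region

We first define a critical half-width $h_\theta$ and a radius $\rho_\theta(h)$. For $\theta=1$, set

$$h_1=1/\pi,\qquad\rho_1(h)=(h-1/\pi)_+ .$$

For $0<\theta<1$, let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $q\in[0,1)$, and let $\mathsf K',\mathsf E'$ be those of modulus $\sqrt{1-q^2}$. Put $\mathsf J=\mathsf E'-q^2\mathsf K'$, with $\mathsf J=1$ at $q=0$, and

$$p(q)=\frac{\pi-2\theta(\mathsf E\mathsf E'+\mathsf K\mathsf J)}{4\pi\sqrt\theta\,\mathsf J},\qquad H(q)=p(q)+\frac{\sqrt\theta}{\pi}\mathsf E .$$

Let $q_0$ be the smallest $q$ with $p(q)\ge0$. By Lemma B.1, $H$ increases continuously to infinity on $[q_0,1)$. Define

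$$h_\theta=H(q_0),\qquad \rho_\theta(H(q))=q\,p(q)\ \ (q\ge q_0),\qquad \rho_\theta(h)=0\ \ (h\le h_\theta).$$

The function $\rho_\theta$ is continuous. Since $p(0)=(1-2\theta)/(4\sqrt\theta)$, we have $h_\theta=1/(4\sqrt\theta)$ for $\theta\le1/2$. We also prove that

$$\rho_\theta(h)\le(h-\tau_\theta)_+,\qquad \lim_{h\to\infty}\big(h-\rho_\theta(h)\big)=\tau_\theta,\qquad \tau_\theta:=\frac{\theta^{1/2}+\theta^{-1/2}}{2\pi}. \tag{3}$$

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. Fix $\theta\in(0,1]$ and $x\in(-h,h)$, and let $t^*=x\Omega$.*

*(i) If $m\ge N^{\theta-o(1)}$ and $|x|<\rho_\theta(h)$, then $\tilde v(t^*)\to1$ in probability.*

*(ii) Suppose that $m\le N^{\theta+o(1)}$, or that $\theta=1$ and $m$ is arbitrary. If $|x|>\rho_\theta(h)$ or $h<h_\theta$, then there is $c>0$ such that $\tilde v(t^*)\le N^{-c}$ with probability tending to one.*

*The exact variance $v(t^*)$ satisfies both conclusions with $\theta=1$.*

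Thus the exact HGP is confident up to distance $\Omega/\pi$ from the data and returns to the prior beyond it. The approximate HGP is confident at least up to distance $\tau_\theta\Omega$. Since $\tau_\theta>1/\pi$ for every $\theta<1$, we obtain the following.

**Corollary 4.4.** *Let Assumptions 4.1 and 4.2 hold with $h>1/\pi$, and let $m\le N^\theta$ for a fixed $\theta\in(0,1)$. For every $x$ in the nonempty set $\{(h-\tau_\theta)_+<|x|<h-1/\pi\}$,*

$$v(x\Omega)\to1,\qquad \tilde v(x\Omega)\to0\ \text{ in probability}.$$

### 4.3 Sharp Rates for the Mean and Variance

We now turn to larger $m$, starting with an improvement of the variance bound in (1). Its order is the one suggested by spectral approximation bounds [7], and we give a short direct proof.

**Theorem 4.5.** *Consider any design and any random features with $|\psi_t|\le\alpha$. For every $t^*$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

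$$|\tilde v(t^*)-v(t^*)|\le16\alpha^2\big(1+\alpha\sqrt N\big)\sqrt{\frac{\log(4/\delta)}m}.$$

A union bound covers several test points and degrees of freedom. In particular, $m/N\to\infty$ suffices for a vanishing variance error at a given point, so Corollary 4.4 has the right threshold exponent.

**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold with $h>1/\pi$, and fix $\varepsilon\in(0,1)$. There are $x\in(0,h)$ and deterministic observations with $\|\mathbf y\|_\infty\le1$, both independent of $m$, with the following property. For $t^*=x\Omega$ and any sequence $m\ge N^{1+\varepsilon}$, with probability tending to one,*

$$|\tilde\mu(t^*)-\mu(t^*)|\ge\frac{N^{1-\varepsilon}}{\sqrt m},\qquad |\tilde v(t^*)-v(t^*)|\ge\frac{N^{1/2-\varepsilon}}{\sqrt m}.$$

On the regular design, these bounds match the mean bound in (1) and Theorem 4.5, up to $\gamma^{-\varepsilon}$ and logarithms. The test point lies just inside the region where the exact HGP is confident. There, the exact predictor depends on frequencies whose total probability is about $1/N$.

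## 5 Evaluation on the Regular Design

The table evaluates the formulas of Section 4.2, relative to the exact HGP. The middle column gives the critical length below which the variance collapses at every point of the chunk. The last column gives the depth of the collapse in a long chunk.

| Features | $h_\theta/h_1$ | $\tau_\theta/\tau_1$ |
|---|---|---|
| $n$ | $1$ | $1$ |
| $n^{1/2}$ | $1.11$ | $1.06$ |
| $n^{1/4}$ | $1.57$ | $1.25$ |
| $n^{1/9}$ | $2.36$ | $1.67$ |

Suppose that the data are generated by the exact model. At the points of Corollary 4.4, the latent trajectory is conditionally Gaussian with variance tending to one. The RFF credible interval for it has vanishing length. Its coverage therefore tends to zero at every fixed nominal level.

## 6 Limitations

Theorems 4.3 and 4.6 are asymptotic. We give no finite-sample constants for them, and they do not contradict the experiments in [1]. They concern independent features drawn from the RBF spectral measure, and do not cover reweighted or quadrature features. The duration must grow in units of the lengthscale: on a time axis normalized to $[0,1]$, the regular design has lengthscale $1/(2\log n)$. The observations in Theorem 4.6 are bounded but adversarial, and typical data may give smaller mean errors. Finally, we do not treat the boundary of the starved region or learned hyperparameters.

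## 7 Conclusion

For a long, densely sampled trajectory with one missing chunk, we have located the region where RFFs erase the posterior variance of an RBF process. The same example fixes the worst-case exponents in the guarantees of [1]. Nearly $1/\gamma$ features are necessary, the mean rate $1/(\gamma\sqrt m)$ is sharp in its exponent, and the corresponding variance rate is $1/\sqrt{\gamma m}$.

## A Two Reformulations of the Posterior

Throughout the appendices, $z=\xi+iy$, $\hat F(\omega)=\int F(t)e^{-i\omega t}dt$, and $\operatorname{sinc}z=(\sin z)/z$. Constants $c,C>0$ do not depend on $N$ or $m$. Except in Appendix B.4, $N$ is taken large enough. We often use $e^{\Omega^2}=N^2$.

**Variational form** By the Woodbury identity,

$$v(t^*)=\Big\langle\psi_{t^*},\Big(I+\sum_i\sigma_i^{-2}\psi_{t_i}\otimes\psi_{t_i}\Big)^{-1}\psi_{t^*}\Big\rangle_{L^2(P)}.$$

Hence

$$v(t^*)=\max\Big\{f(t^*)^2:\ f(t)=P[u\psi_t],\ \ P[u^2]+\sum_i\sigma_i^{-2}f(t_i)^2\le1\Big\}. \tag{4}$$

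The same formula with $P_m$ in place of $P$ gives $\tilde v(t^*)$.

**Error expansion** Let $\Psi=(\psi_{t_i})_i$, and define

$$\mathbf w=(K+\Sigma)^{-1}\mathbf k_*,\quad \mathbf w_y=(K+\Sigma)^{-1}\mathbf y,\quad r=\psi_{t^*}-\mathbf w^T\Psi,\quad g=\mathbf w_y^T\Psi .$$

Then $v(t^*)=P[r^2]+\mathbf w^T\Sigma\mathbf w$. If $|\psi_t|\le\alpha$, Cauchy–Schwarz gives $\|\mathbf w\|_1\le\alpha\sqrt N$, so

$$P[r^2]\le\alpha^2,\qquad|r|\le\alpha(1+\alpha\sqrt N). \tag{5}$$

Put $\Delta=P_m-P$ and $M=\tilde K+\Sigma$. We have

$$\mathbf e_r:=\Delta[r\Psi]=\tilde{\mathbf k}_*-M\mathbf w,\qquad \mathbf e_g:=\Delta[g\Psi]=M\mathbf w_y-\mathbf y.$$

Substituting in (2) gives, at $t^*$,

$$\tilde v-v=\Delta[r^2]-\mathbf e_r^TM^{-1}\mathbf e_r,\qquad \tilde\mu-\mu=\Delta[rg]-\mathbf e_r^TM^{-1}\mathbf e_g. \tag{6}$$

Since $M^{-1}\preceq\Sigma^{-1}$,

$$\mathbb E\,\mathbf e_r^TM^{-1}\mathbf e_r\le\frac{\alpha^2N}mP[r^2],\qquad \mathbb E\,\mathbf e_g^TM^{-1}\mathbf e_g\le\frac{\alpha^2N}mP[g^2]. \tag{7}$$

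## B Proofs of the Theorems

Let $b=\sqrt\theta$, and define

$$V(\xi)=\begin{cases}\xi^2/4,&|\xi|<b,\\ 1/4,&|\xi|\ge b.\end{cases}$$

The proofs compare (4) with an extremal problem for functions $F$ supported in the chunk and satisfying $|\hat F(\Omega\xi)|\lesssim e^{-\Omega^2V(\xi)}$. Frequencies below $b\Omega$ are supplied by the features, while higher ones must be hidden by the noise. We first construct the potential for this problem.

### B.1 The Potential

For $\theta<1$, let $a=qb$. For $\theta=1$, let $a=b=1$. On the upper half-plane, define

$$R(z)=\sqrt{\frac{z^2-a^2}{z^2-b^2}},\qquad B(z)=\frac{z^2}\pi\int_b^\infty\frac{ds}{R(s)(s^2-z^2)},$$

with $R(\infty)=1$. The boundary values of $R$ are positive for $|\xi|<a$ and $|\xi|>b$, and equal $-i|R|$ on $(a,b)$. Also, $B\ge0$ on $(-b,b)$.

**Lemma B.1.** *Let $\theta<1$. Then $\int_a^b|R|\,(p(q)+B)\,d\xi=(1-\theta)/4$. On $[q_0,1)$, $p$ is nonnegative and $H$ increases strictly to infinity.*

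*Proof.* We use the standard integrals

$$\int_a^b\frac{d\xi}{\sqrt{(\xi^2-a^2)(b^2-\xi^2)}}=\frac{\mathsf K'}b,\qquad\int_a^b\frac{\xi^2\,d\xi}{\sqrt{(\xi^2-a^2)(b^2-\xi^2)}}=b\mathsf E',$$

$$\int_b^\infty\frac{\sqrt{s^2-b^2}}{(s^2-a^2)^{3/2}}\,ds=\frac{\mathsf K-\mathsf E}{bq^2}.$$

The first two give $\int_a^b|R|=b\mathsf J$. Write $\Lambda(q)=\int_a^b|R|B$ as a double integral, and note that

$$\frac1{s^2-\xi^2}\,\partial_a\sqrt{\frac{\xi^2-a^2}{s^2-a^2}}=-\frac a{\sqrt{\xi^2-a^2}\,(s^2-a^2)^{3/2}}.$$

The square root on the left vanishes at $a=\xi$, and the right side factors. Tonelli's theorem therefore gives

$$\Lambda(q)=\frac\theta\pi\int_q^1\frac{\mathsf E'(\mathsf K-\mathsf E)}{\bar q}\,d\bar q,$$

where the integrand is evaluated at modulus $\bar q$. The identities

$$\frac{d\mathsf E}{dq}=\frac{\mathsf E-\mathsf K}q,\quad \frac{d\mathsf K}{dq}=\frac{\mathsf E-(1-q^2)\mathsf K}{q(1-q^2)},\quad \frac{d\mathsf E'}{dq}=\frac{q(\mathsf K'-\mathsf E')}{1-q^2},\quad\frac{d\mathsf J}{dq}=-q\mathsf K'$$

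show that $\mathsf E\mathsf E'+\mathsf K\mathsf J$ has derivative $-2\mathsf E'(\mathsf K-\mathsf E)/q$. Its limit at $q=1$ is $\pi/2$. Thus

$$\Lambda=\frac\theta{2\pi}(\mathsf E\mathsf E'+\mathsf K\mathsf J)-\frac\theta4,\qquad p=\frac{(1-\theta)/4-\Lambda}{b\mathsf J},$$

which proves the first claim. The case $q=0$ follows by continuity.

Both $\Lambda$ and $\mathsf J$ decrease to zero. Hence $q_0$ exists, $p\ge0$ on $[q_0,1)$, and $p\to\infty$. For $q>q_0$, using $\mathsf E'>\mathsf J$,

$$\frac{dp}{dq}\ge-\frac1{b\mathsf J}\frac{d\Lambda}{dq}>\frac{b(\mathsf K-\mathsf E)}{\pi q}=-\frac b\pi\frac{d\mathsf E}{dq}.$$

Therefore $H$ is strictly increasing. □

Given $h\ge h_\theta$, choose $q\ge q_0$ with $H(q)=h$ and write $p=p(q)$. If $\theta=1$, take $q=1$ and $p=h-1/\pi$. In both cases, $\rho:=\rho_\theta(h)=qp$.

**Proposition B.2.** *There is a uniformly continuous subharmonic function $U=U_h$ on $\mathbb C$, even in $\xi$ and in $y$, with the following properties.*

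*(a) $U(z)=h|y|+O(1)$.*

*(b) On $\mathbb R$, $-1/4\le U\le-V$. On $\Gamma=\{\xi\in\mathbb R:|\xi|\le a\text{ or }|\xi|\ge b\}$, $U=-V$. On $\mathbb C\setminus\Gamma$, $U$ is harmonic.*

*(c) If $\rho>0$, then $U(z)=\rho|y|-\operatorname{Re}(z^2)/4+O(|z|^3)$ near zero.*

*(d) For every $x>\rho$, there are $y_0,c_0>0$ with $U(\xi+iy_0)\le xy_0-c_0$ for all $\xi$.*

*(e) If $\theta=1$, then $\partial_yU(\xi+i0)\ge h-1/\pi$ almost everywhere.*

*Moreover, (3) holds.*

*Proof.* On the upper half-plane, set

$$G(z)=-\frac{iz}2+R(z)\big(p+B(z)\big),\qquad U(z)=\operatorname{Im}\int_0^zG, \tag{8}$$

and extend $U$ evenly in $y$. For $y>0$, we have $\partial_\xi U=\operatorname{Im}G$ and $\partial_yU=\operatorname{Re}G$. Evenness in $\xi$ follows from $G(-\bar z)=\overline{G(z)}$.

We need a second formula for $G$. For $a>0$, the function $1/R-1$ lies in the Hardy space $H^1$. The Schwarz integral formula gives

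$$\frac{iz}{2R(z)}=\frac{z^2}\pi\int_{[0,a]\cup[b,\infty)}\frac{ds}{R(s)(s^2-z^2)}.$$

Substituting in (8), with $s=a\sin\vartheta$ on $[0,a]$, yields

$$G(z)=R(z)\left(p+\frac1\pi\int_0^{\pi/2}\frac{z^2\sqrt{b^2-a^2\sin^2\vartheta}}{z^2-a^2\sin^2\vartheta}\,d\vartheta\right). \tag{9}$$

By continuity, this also holds for $a=0$.

Equation (9) gives $G=h+O(z^{-2})$ at infinity. By (8) and (9), $G$ is bounded away from $\pm b$, and is $O(|z\mp b|^{-1/2})$ near those points. This proves uniform continuity and (a).

We next read off the boundary values.

- On $(-a,a)$, (8) gives $\operatorname{Im}G=-\xi/2$ and $\operatorname{Re}G\ge pR\ge0$.
- On $(a,b)$, (8) gives $\operatorname{Re}G=0$ and $\operatorname{Im}G+\xi/2=-|R|(p+B)$. By Lemma B.1, $U+\xi^2/4$ decreases from $0$ to $-(1-\theta)/4$. In particular, $U(b)=-1/4$.
- On $(b,\infty)$, (9) gives $\operatorname{Im}G=0$ and $\operatorname{Re}G\ge pR\ge0$.

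The distributional Laplacian of $U$ is the measure $2\operatorname{Re}G(\xi+i0)\,d\xi$ on $\mathbb R$. This proves subharmonicity, (b) and (e).

If $\rho>0$, then $a>0$, and $G=\rho-iz/2+O(z^2)$ near zero. This gives (c).

In all cases, $G$ is continuous at zero with $G(0)=\rho$. Given $x>\rho$, there is thus $\xi_0>0$ such that $U(\xi+iy)\le(x+\rho)y/2$ for $|\xi|\le\xi_0$ and $0\le y\le\xi_0$. For $|\xi|>\xi_0$, we have $U(\xi)\le-V(\xi_0)<0$. Uniform continuity now gives (d) for small $y_0$.

Finally, $U-hy$ is bounded and harmonic on the upper half-plane. Apply Poisson's formula at $iy$, divide by $y$, and let $y\downarrow0$. Monotone convergence gives

$$h-\rho=-\frac1\pi\int_{\mathbb R}\frac{U(\xi)}{\xi^2}\,d\xi\ \ge\ \frac1\pi\int_{\mathbb R}\frac{V(\xi)}{\xi^2}\,d\xi=\tau_\theta .$$

As $h\to\infty$, we have $a\to b$, so the difference tends to zero by (b). This proves (3). □

**Lemma B.3.** *If $w$ is subharmonic on $\mathbb C$, $w\le h|y|+O(1)$, and $w\le-V$ on $\mathbb R$, then $w\le U$.*

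*Proof.* The function $(w-U)_+$ is upper semicontinuous, subharmonic off $\Gamma$, and zero on $\Gamma$. It is therefore subharmonic on $\mathbb C$. Being bounded, it is constant, and hence zero. □

### B.2 Proof of Theorem 4.3(ii) (Collapse of the Variance)

Let $Q=P_m$, or let $Q=P$ and $\theta=1$ for the exact HGP. By Markov's inequality, with probability tending to one,

$$Q\big[e^{\omega^2/2}/(1+\omega^2)\big]\le\Omega .$$

We work on this event. If $\theta<1$, it forces all sampled frequencies to satisfy $|\omega|\le(b+o(1))\Omega$, because $m\le N^{\theta+o(1)}$.

Let $f$ be admissible in (4) for $Q$. All estimates below are uniform in $f$. Expanding the cosine, we write $f(t)=\int e^{i\omega t}d\lambda(\omega)$ for a complex measure $\lambda$. When $Q=P_m$, it is supported on the sampled frequencies and their negatives. Cauchy–Schwarz gives

$$\int e^{\omega^2/4}(1+\omega^2)^{-1/2}\,d|\lambda|\le\sqrt{2\Omega}. \tag{10}$$

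Thus $f$ is entire, and $|f|\le C\sqrt\Omega$ on the strip $|\operatorname{Im}t|\le2$. On the real line, $|f|\le\sqrt2$ and $|f'|\le C\sqrt\Omega$.

**Step 1: $f$ is small on $\mathcal O$.** Let $I\subset\mathcal O$ be a unit interval, and let $d=\lceil\Omega^2\rceil$. By Cauchy's estimates, the degree-$d$ Taylor polynomial $f_d$ at the midpoint of $I$ satisfies $|f-f_d|\le C\sqrt\Omega\,4^{-d}\le N^{-2}$ on $I$.

By Assumption 4.2 and admissibility, each subinterval of length $\Omega^{-5}$ contains a training point where $|f|\le N^{-1/2+o(1)}$. Markov's polynomial inequality states that $\sup_I|f_d'|\le2d^2\sup_I|f_d|$. Since $d^2\Omega^{-5}\to0$, we conclude that

$$\sup_{\mathcal O}|f|\le N^{-1/2+o(1)}.$$

**Step 2: restriction to the chunk.** Fix a small $\eta>0$, and put

$$\chi(t)=\operatorname{sinc}^d(\eta t/\Omega),\qquad F=f\chi\,\mathbf 1_{\{|t|<h\Omega\}}.$$

The window $\chi$ is the characteristic function of a density bounded by $\Omega/(2\eta)$ and supported in $[-2\eta\Omega,2\eta\Omega]$. Since $T/\Omega\to\infty$, we have $\int_{|t|>T}|\chi|\le N^{-2}$. Together with Step 1 and $T=N^{o(1)}$, this gives $\|f\chi-F\|_1\le N^{-1/2+o(1)}$. Hence

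$$|\hat F(\Omega\xi)|\le\frac{\pi\Omega}\eta\,|\lambda|\big(\{|\omega|\ge(|\xi|-2\eta)\Omega\}\big)+N^{-1/2+o(1)}.$$

By (10), the first term is at most $N^{o(1)}\exp\big(-\Omega^2\min\{(|\xi|-2\eta)_+^2,1\}/4\big)$. If $\theta<1$, it vanishes for $|\xi|\ge b+3\eta$. With $\ell=1+3\eta/b$, it follows that

$$\frac1{\ell\Omega^2}\log|\hat F(\ell\Omega\xi)|\le-V(\xi)+C\eta\qquad(\xi\in\mathbb R), \tag{11}$$

where $C$ does not depend on $\eta$.

**Step 3: evaluation at $t^*$.** Suppose first that $h\ge h_\theta$. By symmetry, assume $x>\rho$. The function $(\ell\Omega^2)^{-1}\log|\hat F(\ell\Omega z)|$ is subharmonic and at most $h|y|+O(1)$. By (11) and Lemma B.3, it is at most $U+C\eta$.

Take $y_0,c_0$ from Proposition B.2(d), and set $F_1(t)=F(t)e^{\ell\Omega y_0(t-t^*)}$. If $\eta$ is small enough, then

$$\|\hat F_1\|_\infty\le e^{\ell\Omega^2(-c_0+C\eta)}\le N^{-c_0}.$$

Within distance one of $t^*$, $F_1$ is Lipschitz with constant $N^{o(1)}$. Average it against the triangular density of half-width $\delta=N^{-c_0/2}$ centered at $t^*$. By Parseval's identity, the average has modulus at most $\|\hat F_1\|_\infty/\delta$. Therefore

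$$|F(t^*)|=|F_1(t^*)|\le N^{-c_0/2+o(1)}.$$

Since $\chi(t^*)=\operatorname{sinc}^d(\eta x)\ge N^{-C\eta^2}$, a sufficiently small $\eta$ gives $f(t^*)^2\le N^{-c_0/2}$. The claim follows from (4).

If $h<h_\theta$, translate $F$ and $t^*$ by $s\Omega$, where $|s|<h_\theta-h$ and $x+s\ne0$. The translate still satisfies (11) and is supported in $[-h_\theta\Omega,h_\theta\Omega]$. Step 3 then applies with $U_{h_\theta}$, for which $\rho=0$. □

### B.3 Proof of Theorem 4.3(i) (Return to the Prior)

We construct a function that is close to one at $t^*$ and almost invisible to the data. The following lemma will also be used for Theorem 4.6.

**Lemma B.4.** *Let $W$ be uniformly continuous and subharmonic on $\mathbb C$, and even on $\mathbb R$. Suppose that $W\le h'|y|+O(1)$ with $0<h'<h$, and that*

$$W(z)=\rho'|y|-\operatorname{Re}(z^2)/4+O(|z|^3)\quad\text{near zero}.$$

*Let $|x|<\rho'$ and $t^*=x\Omega$. Then there are $c>0$ and a continuous function $\zeta:\mathbb R\to[0,1]$, supported in $[-b/2,b/2]$ with $\zeta(0)=1$, such that the following holds. For every $\beta\ge b/2$, there is a real function $u=\zeta(\omega/\Omega)\psi_{t^*}+u_1$, supported on $\{|\omega|\le\beta\Omega\}$, for which $f(t)=P[u\psi_t]$ satisfies*

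$$\sup_{|t|\ge h\Omega}|f(t)|\le N^{-c}\sup_{|\xi|\ge\beta}e^{\Omega^2W(\xi)}, \tag{12}$$

*and, for every Borel set $S\subset[-\beta,\beta]$,*

$$P\big[u_1^2\mathbf 1_{\{\omega/\Omega\in S\}}\big]\le N^{-c}\sup_{\xi\in S}e^{2\Omega^2(W(\xi)+\xi^2/4)}. \tag{13}$$

*Proof.* Let $\Phi_0(z)=\exp(\Omega^2(-z^2/2-ixz))$. For a small fixed $\delta<b/4$ and $|z|\le2\delta$,

$$\Omega^{-2}\log|\Phi_0|-W\le-(\rho'-|x|)|y|-\frac{\xi^2-y^2}4+O(|z|^3)\le-\frac{|z|^2}8.$$

Let $\zeta_0:\mathbb C\to[0,1]$ be smooth and radial, equal to one on $|z|\le\delta$ and zero on $|z|\ge2\delta$. Then $|\Phi_0\bar\partial\zeta_0|\le Ce^{\Omega^2(W-\delta^2/8)}$. Proposition C.1 provides a solution of $\bar\partial\Phi_1=\Phi_0\bar\partial\zeta_0$ with

$$\int_{\mathbb C}|\Phi_1|^2e^{-2\Omega^2W}(1+|z|^2)^{-2}\le Ce^{-\Omega^2\delta^2/4}.$$

Fix a radius such that $W$ oscillates by at most $\delta^2/16$ on every disc $D_z$ of that radius centered at $z$. The Cauchy–Pompeiu formula gives $|\Phi_1(z)|\le C(\|\Phi_1\|_{L^2(D_z)}+\sup_{D_z}|\bar\partial\Phi_1|)$. Hence

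$$|\Phi_1(z)|\le C(1+|z|^2)N^{-\delta^2/8}e^{\Omega^2W(z)}.$$

The function $\Phi=\zeta_0\Phi_0-\Phi_1$ is entire. Thus $\sqrt{2\pi}\,\Phi(\omega/\Omega)\operatorname{sinc}^4(\omega/\Omega)$ is entire, lies in $L^1\cap L^2(\mathbb R)$, and has exponential type at most $h'\Omega+4/\Omega<h\Omega$. By the Paley–Wiener theorem, it is the Fourier transform of a continuous function vanishing for $|t|\ge h\Omega$. Let $F$ be the real part of that function. With $\zeta=\zeta_0\operatorname{sinc}^4$ on $\mathbb R$, the evenness of $\zeta$ and $W$ gives

$$\hat F(\omega)=\sqrt{2\pi}\,\zeta(\omega/\Omega)e^{-\omega^2/2-i\omega t^*}+\mathcal E(\omega),\qquad|\mathcal E(\Omega\xi)|\le\frac{CN^{-\delta^2/8}e^{\Omega^2W(\xi)}}{1+\xi^2}.$$

Define $f$ by $\hat f=\hat F\,\mathbf 1_{\{|\omega|\le\beta\Omega\}}$. Fourier inversion of $F-f$ gives (12) for any $c<\delta^2/8$.

Finally, set $A(\omega)=\hat f(\omega)e^{\omega^2/2}/\sqrt{2\pi}$ and $u=\sqrt2\operatorname{Re}(\overline{A(\omega)}e^{i\varphi})$. Averaging over $\varphi$ shows that $P[u\psi_t]=f(t)$. The first term of $\hat F$ contributes $\zeta(\omega/\Omega)\psi_{t^*}$ to $u$. For $|\omega|\le\beta\Omega$, the remaining part satisfies $\mathbb E_\varphi u_1^2=|\mathcal E|^2e^{\omega^2}/(2\pi)$. Integrating against the Gaussian density gives (13). □

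**Proof of Theorem 4.3(i).** By continuity, choose $h'\in(h_\theta,h)$ with $\rho_\theta(h')>|x|$. Apply Lemma B.4 to $W=U_{h'}$. Since $W=-1/4$ for real $|\xi|\ge b$, we can fix $\beta\in(b/2,b)$ such that $W\le-1/4+c/4$ for real $|\xi|\ge\beta$.

By (12), $\sum_i\sigma_i^{-2}f(t_i)^2\le N^{-c}$. By (13) and $W\le-V$, we have $P[u_1^2]\to0$. Dominated convergence then gives $P[(u-\psi_{t^*})^2]\to0$. Thus $P[u^2]\to1$ and $f(t^*)\to1$. By (4) and $v\le1$, we get $v(t^*)\to1$.

For the approximate HGP, note that $\beta^2<\theta$. Lemma C.3 replaces $f$ with a function $\tilde f(t)=P_m[\tilde u\psi_t]$ such that, with probability tending to one,

$$P_m[\tilde u^2]\le1+o(1),\qquad\sum_i\sigma_i^{-2}\tilde f(t_i)^2=o(1),\qquad \tilde f(t^*)=1+o(1).$$

Hence $\tilde v(t^*)\ge1-o(1)$. Conversely, $\tilde v(t^*)\le P_m[\psi_{t^*}^2]$, which tends to one in probability. □

### B.4 Proof of Theorem 4.5 (Upper Bound for the Variance)

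Put $A=1+\alpha\sqrt N$ and $s=A\sqrt{\log(4/\delta)/m}$. Both variances lie in $[0,\alpha^2]$, so we may assume $s\le1$.

By (5), $r^2$ is bounded by $\alpha^2A^2$ and has second moment at most $\alpha^4A^2$. The vector $r\Sigma^{-1/2}\Psi$ has norm at most $\alpha A^2$ and second moment at most $\alpha^2A^2$. Apply Proposition C.2 to each, with failure probability $\delta/2$. This gives

$$|\Delta[r^2]|\le(2+\sqrt2)\alpha^2s,\qquad\|\Sigma^{-1/2}\mathbf e_r\|_2\le(2+\sqrt2)\alpha s.$$

By (6) and $M^{-1}\preceq\Sigma^{-1}$, the error is at most $4\alpha^2s+12\alpha^2s^2\le16\alpha^2s$. □

### B.5 Proof of Theorem 4.6 (Lower Bounds on the Rates)

Let $\eta=\varepsilon/10$ and $\mathcal A=\{|\omega|\ge\sqrt{1-\eta}\,\Omega\}$, so that $P(\mathcal A)\le N^{\eta-1}$. We first show that the residual $r$ has substantial mass on this rare event.

**Lemma B.5.** *There is $x\in(h-1/\pi,h)$ such that, at $t^*=x\Omega$, we have $P[r^2\mathbf 1_{\mathcal A}]\ge N^{-\eta}$.*

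*Proof.* Take $\theta=1$. Let $\phi\ge0$ be a nonzero, smooth, even function with compact support in $\{\sqrt{1-\eta}<|\xi|<1\}$. Let $\Pi$ be its Poisson extension, reflected evenly in $y$. Scale $\phi$ so that $\phi\le\eta/4$ and $|\partial_y\Pi|\le(h-1/\pi)/2$ for $y>0$. Near zero,

$$\Pi=\kappa|y|+O(|z|^3),\qquad\kappa=\frac1\pi\int\frac{\phi(\xi)}{\xi^2}\,d\xi>0.$$

Choose $h'<h$ with $h'>h-\kappa$ and $h'-1/\pi>(h-1/\pi)/2$. By Proposition B.2(e), $W=U_{h'}+\Pi$ is subharmonic. It satisfies the hypotheses of Lemma B.4 with $\rho'=h'-1/\pi+\kappa>h-1/\pi$. Fix $x$ with $h-1/\pi<x<\min(\rho',h)$. By Theorem 4.3(ii), $v(t^*)\to0$.

Apply Lemma B.4 with $\beta=1$. On the real line, $W=-\min(\xi^2,1)/4+\phi$. Hence (12) and (13) give

$$\sum_i\sigma_i^{-2}f(t_i)^2\to0,\qquad P[u_1^2\mathbf 1_{\mathcal A^c}]\to0,\qquad P[u_1^2\mathbf 1_{\mathcal A}]=o(N^\eta).$$

Since $P(\mathcal A)\le N^{\eta-1}$, it follows that $f(t^*)\to1$. By the definition of $r$,

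$$f(t^*)=P[ur\mathbf 1_{\mathcal A}]+P[ur\mathbf 1_{\mathcal A^c}]+\sum_iw_if(t_i).$$

Because $v=P[r^2]+\mathbf w^T\Sigma\mathbf w$, the last two terms are $O(\sqrt{v(t^*)})$. The first term therefore tends to one. On $\mathcal A$ we have $u=u_1$, so Cauchy–Schwarz proves the claim. □

**Proof of Theorem 4.6.** Take $t^*$ from Lemma B.5, and put $S=P[r^2\mathbf 1_{\mathcal A}]\in[N^{-\eta},1]$. We start with the observations

$$\mathbf y=P[r\mathbf 1_{\mathcal A}\Psi],\qquad\|\mathbf y\|_\infty\le\sqrt2\,N^{(\eta-1)/2},$$

and rescale them at the end. Define

$$Z=\mathbf y^T(K+\Sigma)^{-1}\mathbf y=P[rg\mathbf 1_{\mathcal A}]=P[g^2]+\mathbf w_y^T\Sigma\mathbf w_y.$$

Cauchy–Schwarz gives $Z\le\sqrt{SZ}$, so $Z\le1$. Thus $P[g^2]\le1$ and $|g|\le\sqrt2\|\mathbf w_y\|_1\le\sqrt{2N}$. In the other direction,

$$\mathbf w^T\mathbf y=P[(\psi_{t^*}-r)r\mathbf 1_{\mathcal A}]=-S+O(N^{(\eta-1)/2}).$$

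Since $\mathbf w^T(K+\Sigma)\mathbf w=1-v(t^*)\le1$, we obtain $Z\ge(\mathbf w^T\mathbf y)^2\ge S^2/4$. Applying Cauchy–Schwarz on $\mathcal A$ now gives

$$\operatorname{Var}_P(r^2)\ge\frac{S^2}{P(\mathcal A)}-1\ge N^{1-3\eta}-1,\qquad \operatorname{Var}_P(rg)\ge\frac{Z^2}{P(\mathcal A)}-1\ge\frac{N^{1-5\eta}}{16}-1 .$$

Both $r^2$ and $rg$ are bounded by $CN$. By the Berry–Esseen theorem, their standardized sample means are within Kolmogorov distance $CN^{(1+5\eta)/2}/\sqrt m$ of a standard Gaussian. This distance tends to zero because $m\ge N^{1+10\eta}$. Hence, with probability tending to one,

$$|\Delta[r^2]|,\ |\Delta[rg]|\ \ge\ 2N^{1/2-3\eta}/\sqrt m.$$

By (7) and Cauchy–Schwarz, each remainder in (6) has expected absolute value at most $2N/m\le2N^{1/2-5\eta}/\sqrt m$. Markov's inequality shows that both posterior errors are at least $N^{1/2-3\eta}/\sqrt m$ with probability tending to one. This proves the variance bound.

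Finally, multiply $\mathbf y$ by $N^{(1-\eta)/2}/\sqrt2$. Its entries are then bounded by one. By linearity, the mean error is at least $N^{1-7\eta/2}/\sqrt{2m}\ge N^{1-\varepsilon}/\sqrt m$. □

## C Analytic and Concentration Results

**Proposition C.1** ([17, Theorem 4.4.2], in one variable). *Let $w$ be continuous and subharmonic on $\mathbb C$, and let $g$ be smooth with compact support. There is a smooth solution of $\bar\partial\Phi=g$ with*

$$\int|\Phi|^2e^{-w}(1+|z|^2)^{-2}\le\int|g|^2e^{-w}.$$

**Proposition C.2** ([18, Lemma 2]). *Let $X$ take values in a Hilbert space, with $\|X\|\le L$ and $P[\|X\|^2]\le\sigma^2$. With probability at least $1-\delta$,*

$$\|(P_m-P)[X]\|\le\frac{2L\log(2/\delta)}m+\sqrt{\frac{2\sigma^2\log(2/\delta)}m}.$$

**Lemma C.3.** *Let Assumption 4.1 hold, let $0<\beta^2<\theta\le1$, and let $m\ge N^{\theta-o(1)}$. Suppose that $u$ is deterministic, is supported on $\mathcal B=\{|\omega|\le\beta\Omega\}$, and satisfies $P[u^2]\le2$. With probability tending to one, there is $\tilde u$ such that*

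$$P_m[\tilde u^2]\le(1+o(1))P[u^2],\qquad\sup_{|t|\le T}\big|P_m[\tilde u\psi_t]-P[u\psi_t]\big|\le N^{-2}.$$

*Proof.* Let $D=\lceil10T\Omega\rceil=N^{o(1)}$. Let $\mathcal V$ be the span of $\mathbf 1_{\mathcal B}\,\omega^j\cos\varphi$ and $\mathbf 1_{\mathcal B}\,\omega^j\sin\varphi$ for $0\le j<D$. By Taylor's theorem, for each $|t|\le T$, the function $\mathbf 1_{\mathcal B}\psi_t$ is uniformly within $\sqrt2(eT\Omega/D)^D\le N^{-3}$ of an element of $\mathcal V$.

Let $e_1,\dots,e_{2D}$ be an orthonormal basis of $\mathcal V$ in $L^2(P)$. A polynomial $g$ of degree below $D$ on an interval $I$ satisfies $\sup_Ig^2\le D^2|I|^{-1}\int_Ig^2$, as is seen from its Legendre expansion. The Gaussian density is at least $N^{-\beta^2}/\sqrt{2\pi}$ on $\mathcal B$. Hence $\sum_je_j^2\le CD^2N^{\beta^2}$ everywhere. The empirical Gram matrix $\mathcal G=(P_m[e_ie_j])_{ij}$ therefore satisfies

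$$\mathbb E\|\mathcal G-I\|_F^2\le\frac1mP\Big[\Big(\sum_je_j^2\Big)^2\Big]\le\frac{CD^3N^{\beta^2}}m\to0.$$

With probability tending to one, $\mathcal G$ is thus invertible and $\|\mathcal G^{-1}\|\le1+o(1)$. Let $\mathbf u=(P[ue_j])_j$ and $\tilde u=\sum_j(\mathcal G^{-1}\mathbf u)_je_j$. Then

$$P_m[\tilde u^2]=\mathbf u^T\mathcal G^{-1}\mathbf u\le(1+o(1))P[u^2],$$

and $P_m[\tilde ue]=P[ue]$ for every $e\in\mathcal V$. Applying this identity to the Taylor approximation of $\mathbf 1_{\mathcal B}\psi_t$ leaves an error of at most $CN^{-3}\le N^{-2}$. □
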